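\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,a4wide}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\sJ}{\mathsf J}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title[Failure of indirect stabilization]{Failure of indirect stabilization for a semilinear coupled wave system with different speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

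\begin{document}

\begin{abstract}
We consider two wave equations in a ball of $\R^3$, with a constant coupling by velocities, a constant damping in the first equation and a nonlinearity in the second. For equal speeds and analytic, defocusing, subcritical nonlinearities, the energy is known to decay exponentially. For different speeds the linear system is still polynomially stable. We prove that, if the damped wave is the faster one, then for a family of analytic defocusing perturbations of the cubic power there is a radial finite energy solution whose energy has a positive limit. This energy escapes to high frequencies at an almost optimal polynomial speed, and its value is given by the best constant in a Strichartz type inequality.
\end{abstract}

\maketitle

\section{Introduction}

We study the large time behaviour of the following system in the ball $\Omega=\{x\in\R^3:|x|<\pi\}$:
\begin{equation}\label{system}
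\begin{cases}
\partial_{tt}u-c^2\Delta u+a\,\partial_tu+b\,\partial_tv=0&\text{in }\Omega\times\R_+^*,\\
\partial_{tt}v-\Delta v-b\,\partial_tu+f(v)=0&\text{in }\Omega\times\R_+^*,\\
u=v=0&\text{on }\partial\Omega\times\R_+^*.
\end{cases}
\end{equation}
The damping $a>0$, the coupling $b\ne0$ and the speed $c>0$ are constants. The nonlinearity $f\in C^1(\R)$ is defocusing and at most cubic:
\begin{equation}\label{hypf}
f(0)=0,\qquad sf(s)\ge0,\qquad |f'(s)|\le Cs^2 .
\end{equation}
Then $f$ is Lipschitz from bounded sets of $H^1_0$ to $L^2$, and the Cauchy problem for $U=(u,v,\partial_tu,\partial_tv)$ is globally well posed in $\mathcal H=(H_0^1(\Omega))^2\times(L^2(\Omega))^2$. With $F(s)=\int_0^sf$, the energy
\[
\cE(t)=\frac12\int_\Omega\big(c^2|\nabla_xu|^2+|\partial_tu|^2+|\nabla_xv|^2+|\partial_tv|^2\big)dx+\int_\Omega F(v)\,dx
\]
satisfies $\cE'(t)=-a\int_\Omega|\partial_tu|^2dx$. We also set $\mathcal H^{-1}=(L^2(\Omega))^2\times(H^{-1}(\Omega))^2$.

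For $c=1$ and $f$ analytic, Ayechi, Khenissi and Laurent \cite{AKL} proved that $\cE$ decays exponentially, even for suitably localized $a$ and $b$. Our question is whether the energy still tends to zero when $c\ne1$. There are good reasons to expect so. The damping and the coupling act everywhere, and the only solution with constant energy is zero. For $f=0$ every solution tends to zero, with $\cE(t)=O(1/t)$ for data in the domain of the generator (see Lemma \ref{linear}).

We show that the answer is negative in general. We use the nonlinearities
\begin{equation}\label{deff}
f(s)=s^3\Big(1+\frac{\varepsilon}{(1+s^2)^{\kappa}}\Big(\frac{s}{\sqrt{1+s^2}}-A\Big)\Big),\qquad 0<\varepsilon\le\tfrac12,\quad 0<A<1,\quad\kappa>0 .
\end{equation}
They are real analytic and satisfy \eqref{hypf}, so they belong to the class of \cite{AKL}. Let $C_*$ be the best constant in the inequality
\begin{equation}\label{GN}
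\int_\R\int_0^\infty\big(\Phi(t+\rho)-\Phi(t-\rho)\big)^4\,\frac{d\rho\,dt}{\rho^2}\le C_*\|\Phi\|_{L^2(\R)}^2\|\Phi'\|_{L^2(\R)}^2 .
\end{equation}

\begin{theorem}\label{main}
For every sufficiently small $\kappa>0$ there is $A_0\in(0,1]$ such that the following holds for almost every $A\in(0,A_0)$. Let $a>0$, $b\neq0$, $c>1$, $0<\varepsilon\le\frac12$, and let $f$ be given by \eqref{deff}. Then \eqref{system} has a radial solution $U\in C(\R_+,\mathcal H)$ such that
\begin{equation}\label{conclusion}
\lim_{t\to+\infty}\cE(t)=\frac{16\pi^2b^2}{C_*(c^2-1)}>0,\qquad \|U(t)\|_{\mathcal H^{-1}}\le C(1+t)^{-\frac1{1+\kappa}} .
\end{equation}
\end{theorem}

Thus, with $a$, $b$ and $f$ fixed, an arbitrarily small increase of $c$ from the value $1$ turns an exponentially stable system into one that has a non-decaying solution. This solution tends to zero weakly and its trajectory is not relatively compact. In particular, no compact subset of $\mathcal H$ attracts all trajectories. The exponent in \eqref{conclusion} can be taken as close to $1$ as we wish, and for radial solutions it cannot exceed $1$:

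\begin{proposition}\label{speed}
Assume \eqref{hypf}. If a radial solution of \eqref{system} satisfies $\lim_{t\to\infty}\cE(t)>0$, then $\liminf_{t\to\infty}t\,\|U(t)\|_{\mathcal H^{-1}}>0$.
\end{proposition}

The solution of Theorem \ref{main} is only shown to have finite energy, and the admissible values of $A$ are not explicit. We do not know whether smooth solutions can fail to decay, nor what happens for $f(s)=s^3$ or for $c<1$.

The mechanism is the following. A radial pulse crosses the centre of the ball once in each period $2\pi$. If it has width $\ell$ and energy of order one, the cubic term changes it by $O(\ell)$ per period. The coupling acts on it like a negative mass $-\mu$, where
\[
\mu=\frac{b^2}{c^2-1},
\]
and this is also an effect of size $\ell$. At one value of the energy these two effects balance for every width. The lower order term in \eqref{deff} moves the pulse along this family, with $\ell'\approx-\ell^{2+\kappa}$. The damping removes only $O(\ell^2)$ per period, which is then integrable in time.

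For linear waves coupled by velocities, we refer to Alabau-Boussouira, Wang and Yu \cite{AWY} when the speeds are equal. Kassem, Mortada, Toufayli and Wehbe \cite{KMTW} obtained the loss of uniform stability and the polynomial decay when they differ. The semilinear theory of Dehman, Lebeau and Zuazua \cite{DLZ}, Joly and Laurent \cite{JL13} and \cite{AKL} combines a compactness property of trajectories with unique continuation. Joly and Laurent \cite{JL20} extended it to scalar equations whose linear semigroup decays with a loss of one derivative, at a rate integrable in time. For \eqref{system} with $c\ne1$ this rate is $t^{-1/2}$, and Theorem \ref{main} shows that compactness can then fail. Weak convergence to zero, as studied by Haraux \cite{Ha}, does not need this compactness.

The closest phenomenon we know is due to G\'erard and Grellier \cite{GG}. They showed that damping the lowest Fourier mode of the integrable cubic Szeg\H o equation creates unbounded Sobolev trajectories. For cascades in Hamiltonian equations, see Bourgain \cite{Bo} and the recent works of Chen \cite{Ch1,Ch2}. Here every mode is damped, so the cascade has to be fast enough to outrun the dissipation.

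The cubic part of our reduced equation is a continuous version of the conformal flow of Bizo\'n et al.\ \cite{BCE}. Several ideas come from $L^2$-critical dispersive equations: the use of a sharp interpolation inequality (Weinstein \cite{We}), the construction backwards in time (Merle \cite{Me}), and the combination of energy and virial estimates (Rapha\"el and Szeftel \cite{RS}). Our pulse is analogous to the flattening solitary waves of Martel and Pilod \cite{MP}. Two difficulties are specific to our problem. First, the extremal functions of \eqref{GN} are not known to be unique or nondegenerate, so we use a finite difference virial functional that needs neither property. Second, the low modes are strongly unstable backwards in time, so we solve them forwards and close by a fixed point.

In Section \ref{s:ineq} we study \eqref{GN} and choose $\kappa$ and $A$. Section \ref{s:reduced} treats the reduced equation. Theorem \ref{main} and Proposition \ref{speed} are proved in Section \ref{s:pde}.

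We write $\|\cdot\|$ and $\la\cdot,\cdot\ra$ for the norm and the scalar product of real $L^2$ functions of a variable $y$, on $\R$ or on $\T=\R/2\pi\mathbb Z$. Gradients $\nabla$ and Hessians $\nabla^2$ of functionals refer to this scalar product. The even and odd parts of $\Psi$ are $\Psi_e$ and $\Psi_o$, and $\check\Psi=\Psi_e-\Psi_o$.

\section{A sharp inequality for radial waves}\label{s:ineq}

\subsection{Strichartz estimates}
With $\rho=|x|$, a profile $\Phi$ defines the radial free wave
\[
V\Phi(t,\rho)=\frac{\Phi(t+\rho)-\Phi(t-\rho)}{\rho}.
\]
If $\Phi$ is $2\pi$-periodic, this wave vanishes on $\partial\Omega$. For $\ell>0$ we set $\|\Phi\|_\ell^2=\|\Phi'\|^2+\ell^{-2}\|\Phi\|^2$.

\begin{lemma}\label{strichartz}
Let $2\le q\le r\le6$ and $\frac1q+\frac2r<1$. For $\Phi\in H^1(\R)$, $\ell>0$ and $R\ge1$,
\[
\|V\Phi\|_{L^q_tL^r_x}+R^{1-\frac1q-\frac2r}\|1_{\rho\ge R\ell}V\Phi\|_{L^q_tL^r_x}\le C\ell^{\frac1q+\frac3r-\frac12}\|\Phi\|_\ell ,
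\]
with norms on $\R\times\R^3$. The same holds for $\Phi\in H^1(\T)$ and $\ell\le1$, with norms on $(0,2\pi)\times\Omega$.
\end{lemma}

\begin{proof}
Rescale to $\ell=1$; in the periodic case the period becomes $2\pi/\ell$. Let $a_j=\|\Phi\|_{H^1(j-2,j+2)}$ and $t\in[j,j+1]$. By the Hardy and Sobolev inequalities, the $L^r$ norm of $V\Phi(t)$ on $\{\rho\le1\}$ is at most $Ca_j$. On the shell $\{i\le\rho\le i+1\}$, $i\ge1$, it is at most $Ci^{2/r-1}(a_{j+i}+a_{j-i})$. Since $q\le r$, it suffices to add the $q$-th powers of these bounds over $i$ and $j$. We conclude because $q(1-2/r)>1$ and $\sum a_j^q\le C\|\Phi\|_{H^1}^q$.
\end{proof}

Taking $q=r=4$ and $\ell=\|\Phi\|/\|\Phi'\|$ gives $C_*<\infty$. We use the measure
\[
d\nu=\frac{\rho^2\,d\rho\,dt}{2\pi\mu}.
\]
Since $\|V\psi(t)\|_{L^2_x}\le C\|\psi\|$, the gradient of a functional $\int F(V\Phi)d\nu$ is bounded in $L^2$ by $C\|F'(V\Phi)\|_{L^1L^2}$. The same applies to differences of gradients.

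\subsection{Extremal functions}
On $H^1(\R)$ we define
\[
Y=\tfrac12\|\Phi\|^2,\quad N=\tfrac12\big\||D|^{1/2}\Phi\big\|^2,\quad E=\tfrac12\|\Phi'\|^2,\quad I=\tfrac14\int(V\Phi)^4d\nu .
\]
We have $N^2\le YE$. With $E_c=2\pi\mu/C_*$, inequality \eqref{GN} reads
\[
d:=\frac{YE}{E_c}-I\ge0 .
\]
Let $\sJ$ be the Hilbert transform, with symbol $-i\sgn\xi$, so that $\partial_y\sJ=|D|$. We use the transformations
\[
R_\omega=e^{\omega\sJ},\quad T_{y_0}\Phi=\Phi(\cdot-y_0),\quad S_\lambda\Phi=\lambda^{1/2}\Phi(\cdot/\lambda),\quad D_h\Phi=\Phi(e^{-h}\cdot).
\]
The scaling $S_\lambda$ multiplies $E,N,Y,I$ by $1,\lambda,\lambda^2,\lambda^2$ respectively. The dilation $D_h$ preserves $N$, $I$ and $d$. We set
\[
\cM=\{Q\in H^1(\R):\ d(Q)=0,\ E(Q)=E_c,\ N(Q)=1,\ \widehat Q\ge0\}.
\]
Its elements are even. For $Q\in\cM$, let $c_Q=Y(Q)/E_c$ and $\mathcal L_Q=1-c_Q\partial_y^2-\nabla^2I(Q)$.

\begin{lemma}\label{extremal}
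The functional $I$ is invariant under $R_\omega$, and the following properties hold.
\begin{enumerate}
\item[(i)] $\cM$ is a nonempty compact subset of $H^1$. Each $Q\in\cM$ belongs to $H^2$, satisfies $\nabla I(Q)=Q-c_QQ''$, and has $\widehat Q(\xi)>0$ for $\xi\ne0$.
\item[(ii)] Let $\Phi_n$ be bounded in $H^1$, with $N(\Phi_n)=1$, $E(\Phi_n)\to E_c$ and $d(\Phi_n)\to0$. Then, up to translations and a subsequence, $\Phi_n\to R_\omega Q$ in $H^1$ for some $\omega\in\R$ and $Q\in\cM$.
\item[(iii)] The operator $\nabla^2I(Q):H^1\to H^{-1}$ is compact. On odd functions, $\mathcal L_Q$ is nonnegative and its kernel is spanned by $\sJ Q$ and $Q'$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\xi_1+\dots+\xi_4=0$, expanding the product into cosines gives
\[
\int_0^\infty\prod_{j=1}^4\sin(\xi_j\rho)\frac{d\rho}{\rho^2}=\frac\pi8\Big(\sum_{j=1}^4|\xi_j|-\sum_{j=2}^4|\xi_1+\xi_j|\Big).
\]
This vanishes if three of the $\xi_j$ have the same sign, and equals $\frac\pi4\min|\xi_j|$ otherwise (compare \cite{BCE}). Hence, for some $c_0>0$,
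\begin{equation}\label{fourier}
I(\Phi)=c_0\int_\Sigma\big(\min_j\xi_j\big)\,\widehat\Phi(\xi_1)\widehat\Phi(\xi_2)\overline{\widehat\Phi(\xi_3)\widehat\Phi(\xi_4)},
\end{equation}
where $\Sigma=\{\xi\in(0,\infty)^4:\xi_1+\xi_2=\xi_3+\xi_4\}$. By \eqref{GN} and the positivity of the kernel, this integral converges absolutely on $H^1$. The invariance under $R_\omega$ follows.

Let $\Phi_n$ be bounded in $H^1$, with $d(\Phi_n)\to0$ and $\liminf I(\Phi_n)>0$. Lemma \ref{strichartz} with $(q,r)=(4,6)$ shows that the region $\rho\le\rho_0$ contributes $O(\rho_0)$ to $I(\Phi_n)$. With $q=r=7/2$ it shows that the rest is $O((\|\Phi_n\|_\infty/\rho_0)^{1/2})$. So $\|\Phi_n\|_\infty$ is bounded below, and after translation and extraction $\Phi_n\rightharpoonup\Phi\ne0$. Then $V\Phi_n\to V\Phi$ pointwise. Let $Y_2,E_2$ be the limits of $Y,E$ at $\Phi_n-\Phi$ along a further subsequence. The Brezis--Lieb lemma \cite{BL} and \eqref{GN} give
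\[
(Y(\Phi)+Y_2)(E(\Phi)+E_2)\le Y(\Phi)E(\Phi)+Y_2E_2 .
\]
Thus $Y_2=E_2=0$, and the convergence is strong. This applies to the sequences in (ii). It also applies to a maximizing sequence for \eqref{GN} normalized by $Y=E=1$, so extremal functions exist.

Let $\Phi$ be extremal, normalized by $E=E_c$ and $N=1$, and define $Q$ by $\widehat Q=|\widehat\Phi|$, as in \cite{LS}. By \eqref{fourier}, $Q\in\cM$. Both functions solve $\nabla d=0$, which is the equation in (i). Since $\nabla I(Q)\in L^2$, we get $Q\in H^2$. In Fourier variables, the equation expresses $(1+c_Q\xi_4^2)\widehat\Phi(\xi_4)$ as a positive multiple of
\[
\int\big(\min_j\xi_j\big)\widehat\Phi(\xi_1)\widehat\Phi(\xi_2)\overline{\widehat\Phi(\xi_3)}\,d\xi_1d\xi_2,\qquad\xi\in\Sigma .
\]
As $\widehat\Phi\in L^1\cap L^2$, the functions $\widehat\Phi$ and $\widehat Q$ are continuous on $(0,\infty)$. The nonempty open set $O=\{\xi>0:\widehat Q(\xi)>0\}$ contains $(O+O-O)\cap(0,\infty)$, so $O=(0,\infty)$. The equality $I(\Phi)=I(Q)$ now forces the argument of $\widehat\Phi$ to be affine on $(0,\infty)$, that is, $\Phi=R_\omega T_{y_0}Q$. This proves (ii). Taking moduli of Fourier transforms in (ii) gives the compactness of $\cM$.

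If $\psi_n\rightharpoonup0$ in $H^1$, then $(V\psi_n)^2$ is bounded in $L^2(d\nu)$ and tends to zero pointwise. Hence $\int(VQ)^2(V\psi_n)^2d\nu\to0$, and $\nabla^2I(Q)$ is compact. For odd $\psi$, write $\widehat\psi=i\chi\widehat Q$ on $(0,\infty)$, with $\chi$ real. Expand \eqref{fourier} to second order, and use the equation for $\widehat Q$ multiplied by $\chi^2\widehat Q$. This gives
\[
\la\mathcal L_Q\psi,\psi\ra=c_0\int_\Sigma\big(\min_j\xi_j\big)\big(\chi(\xi_1)+\chi(\xi_2)-\chi(\xi_3)-\chi(\xi_4)\big)^2\prod_j\widehat Q(\xi_j).
\]
This is nonnegative, and vanishes exactly when $\chi$ is affine.
\end{proof}

Fix odd real Schwartz functions $\varphi_1,\varphi_2$ such that, on $(0,\infty)$, $i\widehat\varphi_j$ is nonnegative, nonzero and compactly supported in $(j,j+1)$. For $Q\in\cM$, the ratio $-\la Q',\varphi_j\ra/\la\sJ Q,\varphi_j\ra$ lies in $(j,j+1)$. Therefore
\begin{equation}\label{matrix}
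\text{the matrix }\big(\la\sJ Q,\varphi_j\ra,\ \la Q',\varphi_j\ra\big)_{j=1,2}\text{ is invertible.}
\end{equation}

\begin{lemma}\label{near}
There are $C>0$ and $\theta\in(0,\frac12]$ with the following property. If $\Psi$ is close enough to $\cM$ in $H^1$, $N(\Psi)=1$, $\la\Psi,\varphi_1\ra=\la\Psi,\varphi_2\ra=0$, and $|h|$ is small enough, then
\begin{gather}
\|\Psi_o\|_{H^1}\le Cd(\Psi)^{1/2},\qquad \|D_h\Psi-\Psi\|_{H^1}\le C\big(|h|+d(\Psi)^{1/2}\big),\label{near1}\\
\dist_{H^1}(\Psi,\cM)\le C\big(d(\Psi)+|E(\Psi)-E_c|\big)^\theta.\label{near2}
\end{gather}
In particular, $\|yQ'\|_{H^1}\le C$ for all $Q\in\cM$.
\end{lemma}

\begin{proof}
By compactness it is enough to work near one $Q\in\cM$. The Hessian $\nabla^2d(Q)$ differs from $\mathcal L_Q$ by a finite rank operator that vanishes on odd functions. It is therefore Fredholm. By Lemma \ref{extremal} and \eqref{matrix}, it is coercive on odd functions orthogonal to $\varphi_1,\varphi_2$. Since $\nabla d(\Psi_e)$ is even, Taylor's formula gives
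\begin{equation}\label{coercive}
d(\Psi)\ge d(\Psi_e)+C^{-1}\|\Psi_o\|_{H^1}^2 ,
\end{equation}
and the first estimate follows.

As $d$ is a nonnegative polynomial, $\|\nabla d\|_{H^{-1}}\le Cd^{1/2}$ on bounded sets. Let $Z=D_h\Psi-\Psi$. Since $d(D_h\Psi)=d(\Psi)$, we get
\[
\|\nabla^2d(Q)Z\|_{H^{-1}}\le Cd(\Psi)^{1/2}+o(1)\|Z\|_{H^1}\qquad\text{as }(\Psi,h)\to(Q,0).
\]
By the Fredholm property, there are finitely many $g_i\in C_c^\infty$, depending only on $Q$, such that $\|Z\|_{H^1}\le C\|\nabla^2d(Q)Z\|_{H^{-1}}+C\sum|\la Z,g_i\ra|$. Moving $D_h$ onto $g_i$ gives $\la Z,g_i\ra=O(h)$. This proves the second estimate. Applying it to $Q$ and letting $h\to0$ gives the bound on $yQ'$.

For \eqref{near2} we use the reduction of Simon \cite{Si}. On even functions, let $\tilde d=d+(E-E_c)^2+(N-1)^2$. Its zeros near $Q$ are the points of $\cM$, and its Hessian at $Q$ is nonnegative and Fredholm. Write $\Psi_e=Q+k+k'$, with $k$ in the kernel of this Hessian and $k'$ in a closed complement. The implicit function theorem gives an analytic map $k\mapsto k'(k)$ such that
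\[
\tilde d(\Psi_e)\ge\tilde d\big(Q+k+k'(k)\big)+C^{-1}\|k'-k'(k)\|^2_{H^1}.
\]
By \L ojasiewicz's inequality \cite{Lo}, a nonnegative analytic function of finitely many variables locally dominates a constant times a power of the distance to its zero set. Hence $\dist(\Psi_e,\cM)\le C\tilde d(\Psi_e)^\theta$ for some $\theta\in(0,\frac12]$. We conclude with \eqref{coercive}.
\end{proof}

\subsection{Choice of the nonlinearity}
Let $m=4-2\kappa$ and $P(s)=\frac1m|s|^m(\sgn s-A)$. For small $\kappa$, the function \eqref{deff} satisfies
\begin{equation}\label{fP}
|f(s)-s^3-\varepsilon P'(s)|\le C|s|^{5/2},\qquad s\in\R .
\end{equation}
The functional $\cP(\Phi)=\int P(V\Phi)d\nu$ is $C^2$ on $H^1(\R)$, with derivatives bounded on bounded sets, and $\cP(S_\lambda\Phi)=\lambda^{2+\kappa}\cP(\Phi)$. For $Q\in\cM$, define
\[
\Gamma(Q,\omega)=\frac{\int|VR_\omega Q|^m\sgn(VR_\omega Q)\,d\nu}{\int|VR_\omega Q|^m\,d\nu},\qquad\overline\Gamma(\omega)=\max_{Q\in\cM}\Gamma(Q,\omega),\qquad A_0=\max\overline\Gamma .
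\]
Then
\begin{equation}\label{PGamma}
\cP(R_\omega Q)=\frac{\Gamma(Q,\omega)-A}{m}\int|VR_\omega Q|^md\nu .
\end{equation}
The functions $\Gamma$ and $\partial_\omega\Gamma$ are continuous on $\cM\times\T$, so $\overline\Gamma$ is Lipschitz. It does not depend on $\mu$, because the quotient is invariant under dilations and positive multiples of $Q$.

The next lemma uses almost everywhere differentiability as a substitute for uniqueness of $Q$, in the spirit of Struwe \cite{St}.

\begin{lemma}\label{choice}
If $\kappa>0$ is small enough, then $A_0>0$. For almost every $A\in(0,A_0)$ there is $\omega_*$ at which $\overline\Gamma$ is differentiable, with $\overline\Gamma(\omega_*)=A$ and $\overline\Gamma{}'(\omega_*)<0$.
\end{lemma}

\begin{proof}
Fix $Q\in\cM$ and let $\psi=|D|Q$. Its Fourier transform is integrable and positive almost everywhere, so $\sup\psi=\psi(0)>-\inf\psi$. Therefore the bounded function $v=VR_{\pi/2}Q=\rho^{-1}\int_{t-\rho}^{t+\rho}\psi$ satisfies $\sup v>-\inf v$. The function $m\mapsto\int|v|^m\sgn v\,d\nu$ is analytic on $(3,\infty)$ and positive for large $m$. It is thus nonzero for all $m<4$ close to $4$. Since $\Gamma(Q,\omega+\pi)=-\Gamma(Q,\omega)$, we get $A_0>0$.

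For every $Q\in\cM$ the wave $VQ$ is odd in $t$, so $\overline\Gamma(0)=\overline\Gamma(2\pi)=0$. The Lipschitz function $\overline\Gamma$ maps the set where its derivative vanishes or does not exist to a null set. For $A\in(0,A_0)$ outside this null set, take for $\omega_*$ the last point of $[0,2\pi]$ at which $\overline\Gamma=A$.
\end{proof}

From now on we fix $\kappa\le10^{-4}$, $A$ and $\omega_*$ as in this lemma, and $Q_*\in\cM$ with $\Gamma(Q_*,\omega_*)=A$. Constants may depend on these choices and on $a,b,c,\varepsilon$.

\section{The reduced equation}\label{s:reduced}

We shall see that the profile of the pulse, followed backwards in time, approximately solves
\[
\partial_y\partial_s\Phi=\nabla H(\Phi),\qquad H=I-Y+\varepsilon\cP .
\]
The functions $S_\lambda R_{\omega_*}Q_*$ have $E=E_c$, $H=0$ and $N=\lambda$. The result of this section is that an approximate solution starting from one of them spreads at a prescribed rate.

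\begin{proposition}\label{reduced}
There are $0<c_1<c_2$ and $C_1>0$ such that, for every $M>0$, the following holds if $\lambda_0>0$ is small enough. Let $\Phi:[0,s_1]\to H^1(\R)$ be continuous and piecewise $C^1$, and let $\lambda(s)=N(\Phi(s))$. Assume that, on $[0,s_1]$,
\begin{equation}\label{hyp}
\begin{gathered}
0<\lambda\le\lambda_0,\qquad Y(\Phi)\le M\lambda^2,\qquad E(\Phi)\le E_c+\lambda^{3\kappa},\\
H(\Phi)\ge-\lambda^{2+3\kappa},\qquad\|\partial_y\partial_s\Phi-\nabla H(\Phi)\|\le\lambda^{1+3\kappa},
\end{gathered}
\end{equation}
and that $\|(S_{1/\lambda}\Phi-R_{\omega_*}Q_*)'\|\le\lambda^{3\kappa}$ at $s=0$. Then, on $[0,s_1]$,
\begin{equation}\label{concl}
(1-C_1\lambda^\kappa)Y(\Phi)\le I(\Phi)\le C_1\lambda^2,\qquad c_1\le-\frac{d}{ds}\lambda^{-1-\kappa}\le c_2 .
\end{equation}
\end{proposition}

\begin{proof}
A dot denotes $d/ds$. An integer $L\geq2$ will be chosen at the end. The constants $C$ do not depend on $M$ or $L$, while $C_L$ may depend on $L$. The symbol $o(\cdot)$ refers to $\lambda_0\to0$ with $M$ and $L$ fixed, uniformly in $\Phi$ and $s$.

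\smallskip\noindent\textbf{Step 1: modulation.}
Let $\Phi_1=S_{1/\lambda}\Phi$. It is bounded in $H^1$, with $N(\Phi_1)=1$ and $Y(\Phi_1)\ge1/E(\Phi_1)$. The identity $Y-I=d+Y(1-E/E_c)$ and \eqref{hyp} give
\begin{equation}\label{deficit}
d(\Phi_1)+Y(\Phi_1)\Big|1-\frac{E(\Phi_1)}{E_c}\Big|\le\varepsilon\lambda^\kappa\cP(\Phi_1)+\Big(1+\frac{2Y(\Phi_1)}{E_c}\Big)\lambda^{3\kappa}.
\end{equation}
The right side is $o(1)$. By Lemma \ref{extremal}, $\Phi_1$ is at distance $o(1)$ from the set of rotations and translates of $\cM$. In particular, it is bounded independently of $M$. The first estimate of \eqref{concl} follows, since $Y-I=\varepsilon\cP-H$.

By \eqref{matrix} and the implicit function theorem, we can write
\[
\Phi=R_\omega T_{y_0}S_\lambda\Psi,\qquad\la\Psi,\varphi_1\ra=\la\Psi,\varphi_2\ra=0,\qquad\dist_{H^1}(\Psi,\cM)=o(1).
\]
The parameters are unique, with $\omega$ modulo $2\pi$, because $\cM$ is compact and its elements have positive Fourier transforms. So $\omega$ and $y_0$ can be taken continuous and piecewise $C^1$ in $s$. The $\varphi_j$ have Schwartz primitives $X_j$, so the orthogonality conditions depend in a Lipschitz way on $\Phi_1'\in L^2$. Thus $\omega(0)=\omega_*+O(\lambda(0)^{3\kappa})$.

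Set
\[
\eta=\lambda^{\kappa\theta/2},\qquad\sigma=(\lambda^\kappa\eta)^{1/2},\qquad\text{so that}\quad\lambda^\kappa=o(\sigma),\quad\sigma=o(\eta).
\]
We work on the largest interval starting at $0$ on which
\begin{equation}\label{boot}
|\omega-\omega_*|\le\eta .
\end{equation}

\smallskip\noindent\textbf{Step 2: growth of $\lambda$.}
By \eqref{deficit} and \eqref{near2}, at each time there is $Q\in\cM$ with $\|\Psi-Q\|_{H^1}\le C\eta^2$. Also, \eqref{deficit} gives $\cP(R_\omega\Psi)\ge-C\lambda^{2\kappa}$. With \eqref{PGamma} and \eqref{boot}, we obtain
\begin{equation}\label{sandwich}
A-C\eta^2\le\Gamma(Q,\omega)\le\overline\Gamma(\omega)\le A+C\eta .
\end{equation}
Using $\overline\Gamma{}'(\omega_*)<0$, and then \eqref{deficit} once more, we deduce
\begin{equation}\label{upper}
\omega\le\omega_*+C\eta^2,\qquad d(\Psi)\le C\sigma^2 .
\end{equation}
By \eqref{sandwich}, any limit point $Q_\infty$ of $Q$ as $\lambda\to0$ satisfies $\Gamma(Q_\infty,\omega_*)=A$. Then $\Gamma(Q_\infty,\cdot)$ touches $\overline\Gamma$ from below at $\omega_*$, so $\partial_\omega\Gamma(Q_\infty,\omega_*)=\overline\Gamma{}'(\omega_*)$. By \eqref{PGamma} and compactness, $C^{-1}\le-\partial_\omega\cP(R_\omega\Psi)\le C$. As $I$ and $Y$ are invariant under $R_\omega$,
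\[
\dot\lambda=-\la\sJ\Phi,\partial_y\dot\Phi\ra=-\varepsilon\lambda^{2+\kappa}\partial_\omega\cP(R_\omega\Psi)+O(\lambda^{2+3\kappa}).
\]
This gives the second estimate of \eqref{concl} as long as \eqref{boot} holds. It remains to bound $\omega$ from below.

\smallskip\noindent\textbf{Step 3: the equation in the moving frame.}
Put $\widetilde\Phi=S_\lambda\Psi$, $\alpha=\dot\omega/\lambda$, $\beta=\dot y_0/\lambda^2$, $\cK=\cP\circ R_\omega$ and $H_1=I-Y+\varepsilon\lambda^\kappa\cK$. By \eqref{hyp} and scaling, for every $X\in H^1$,
\begin{equation}\label{frame}
\lambda^{-2}\la\partial_y\partial_s\widetilde\Phi,S_\lambda X\ra=\la\nabla(H_1-\beta E-\alpha N)(\Psi),X\ra+O(\lambda^{3\kappa}\|X\|).
\end{equation}
Differentiating $\la\widetilde\Phi,S_\lambda\varphi_j\ra=0$ shows that, for $X=X_j$, the left side is $O(\dot\lambda/\lambda^2)=o(1)$. Moreover $\nabla H_1(\Psi)=c_Q\nabla E(\Psi)+o(1)$ in $H^{-1}$. Hence \eqref{matrix} yields
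\begin{equation}\label{alphabeta}
\alpha=o(1),\qquad\beta=c_Q+o(1).
\end{equation}

\smallskip\noindent\textbf{Step 4: a virial inequality.}
For a constant $h>0$, define
\[
G_h=\frac1{2h}\big\la\widetilde\Phi_o',\,(S_{e^h}-S_{e^{-h}})\widetilde\Phi_e\big\ra .
\]
The path $\widetilde\Phi$ is continuous in $H^1$ and piecewise $C^1$ in $L^2$, and $D_h$ preserves the antisymmetric form $\la\psi_1',\psi_2\ra$. So $G_h$ is piecewise $C^1$, and $\lambda^{-2}\dot G_h$ is the left side of \eqref{frame} for
\[
X=\frac{\cosh(h/2)}{2h}(D_h-D_{-h})\Psi+\frac{\sinh(h/2)}{2h}(D_h+D_{-h})\check\Psi .
\]
Consider a time at which $\sigma/(2L^2)\le h\le\sigma/L$, and let $Z=D_h\Psi-\Psi$. By \eqref{near1} and \eqref{upper},
\begin{equation}\label{sizes}
\|\Psi_o\|_{H^1}+\|Z\|_{H^1}\le C\sigma,\qquad\|X\|_{H^1}\le C_L,\qquad|G_h|\le C_L\lambda\sigma .
\end{equation}
We now compute the right side of \eqref{frame}.

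\emph{Quadratic terms.} The operator $\mathsf U_h=e^{-h/2}D_h$ is unitary on $L^2$, and $D_h$ is unitary on $\dot H^{1/2}$. Direct computation and \eqref{sizes} give
\begin{equation}\label{quadratic}
\begin{aligned}
\la\nabla Y(\Psi),X\ra&=\tfrac{\sinh h}{h}\la\Psi_e,\mathsf U_h\Psi_e\ra\le2Y(\Psi)-\|\Psi_o\|^2+Ch^2,\\
\la\nabla E(\Psi),X\ra&=-\tfrac{\sinh h}{h}\la\Psi_o',\mathsf U_h(\Psi_o')\ra,\\
\la\nabla N(\Psi),X\ra&=\tfrac{\sinh(h/2)}{h}\la|D|\Psi,D_h\check\Psi\ra=1+O(\sigma^2).
\end{aligned}
\end{equation}
In the last line we used $\la|D|\Psi_e,D_h\Psi_e\ra=2N(\Psi_e)-N(Z_e)$.

\emph{Quartic term.} Let $v_0=V\Psi$ and $v_h=VD_h\Psi$. The invariance of $I$ under $D_h$ gives $\int v_0^4d\nu=\int v_h^4d\nu$ and $\la\nabla I(\Psi),D_{-h}\psi\ra=\la\nabla I(D_h\Psi),\psi\ra$. Therefore
\begin{align*}
\la\nabla I(\Psi),(D_h-D_{-h})\Psi\ra&=\int(v_0^3v_h-v_h^3v_0)\,d\nu=\frac12\int(v_0+v_h)(VZ)^3d\nu,\\
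\la\nabla I(\Psi),(D_h+D_{-h}-2)\check\Psi\ra&=-\int(v_0^2+v_0v_h+v_h^2)\,VZ\,V\check Z\,d\nu .
\end{align*}
We claim that, for small $\lambda_0$, these are bounded by $Ch^3$ and $Ch^2$, with $C$ independent of $L$. Indeed, along any sequence with $\lambda\to0$ we may assume that $\Psi\to Q_\infty\in\cM$, so that $v_0,v_h\to VQ_\infty$ in $L^4$. The quotient $Z/h$ is bounded in $H^1$ and tends to $-yQ_\infty'$ as a distribution. Hence $VZ/h$ is bounded in $L^4$ and converges pointwise. The two integrals, divided by $h^3$ and $h^2$, then converge to the corresponding integrals for $Q_\infty$ and $-yQ'_\infty$. These are bounded on $\cM$ by Lemma \ref{near}, which proves the claim.

Next, $\la\nabla I(\Psi),\check\Psi\ra=4I(\Psi)-2\la\nabla I(\Psi),\Psi_o\ra$ and $\la\nabla I(\Psi_e),\Psi_o\ra=0$. We obtain
\begin{equation}\label{quartic}
\la\nabla I(\Psi),X\ra\ge2I(\Psi)-\la\nabla^2I(Q)\Psi_o,\Psi_o\ra-Ch^2-o(\sigma^2).
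\end{equation}

\emph{Perturbation.} We have $X=\frac1{2h}(S_{e^h}-S_{e^{-h}})\Psi+O(\sigma)$ in $H^1$. Taylor's formula and the homogeneity of $\cK$ give
\begin{equation}\label{pert}
|\la\nabla\cK(\Psi),X\ra-(2+\kappa)\cK(\Psi)|\le C_L\sigma .
\end{equation}

Insert \eqref{alphabeta} and \eqref{quadratic}--\eqref{pert} in \eqref{frame}. The main terms add up to $2H_1(\Psi)+\kappa\varepsilon\lambda^\kappa\cK(\Psi)$. This is at least $-C\lambda^{3\kappa}$, by \eqref{hyp} and \eqref{deficit}. Thus
\begin{equation}\label{virial1}
\lambda^{-2}\dot G_h+\alpha\ge\|\Psi_o\|^2+c_Q\la\Psi_o',\mathsf U_h(\Psi_o')\ra-\la\nabla^2I(Q)\Psi_o,\Psi_o\ra-Ch^2-o(\sigma^2).
\end{equation}

The operator $\mathsf U_h$ is not positive, so we average over $h$. Let $\sigma_0$ be a constant with $\sigma_0\le\sigma\le2\sigma_0$, and put
\[
h_j=\frac{j\sigma_0}{L^2},\qquad p_j=\frac{2(L-j)}{L(L-1)},\qquad G=\sum_{j=1}^{L-1}p_jG_{h_j},\qquad \mathsf B=\sum_{j=1}^{L-1}p_j\frac{\mathsf U_{h_j}+\mathsf U_{-h_j}}2 .
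\]
We have $\sum p_j=1$, and the positivity of the Fej\'er kernel gives $\mathsf B\ge-1/(L-1)$. Along a sequence with $\lambda\to0$, $\mathsf B$ tends strongly to the identity, and we may assume that $Q\to Q_\infty$ and $\Psi_o/\sigma\rightharpoonup\psi$ in $H^1$. Since $\nabla^2I(Q_\infty)$ is compact,
\[
\liminf\sigma^{-2}\Big(\|\Psi_o\|^2+c_Q\la\Psi_o',\mathsf B\Psi_o'\ra-\la\nabla^2I(Q)\Psi_o,\Psi_o\ra\Big)\ge\la\mathcal L_{Q_\infty}\psi,\psi\ra-\frac CL\ge-\frac CL .
\]
Therefore, for small $\lambda_0$, \eqref{virial1} gives
\begin{equation}\label{virial}
\dot G+\lambda\dot\omega\ge-\frac CL\lambda^2\sigma^2 .
\end{equation}

\smallskip\noindent\textbf{Step 5: conclusion.}
Cut the time interval at the instants where the increasing function $\lambda$ doubles. On each piece, take for $\sigma_0$ the initial value of $\sigma$. By Step 2, $\lambda\sigma^2\le C\eta\dot\lambda/\lambda$. So \eqref{sizes} and \eqref{virial} give
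\[
\frac d{ds}\Big(\omega+\frac G\lambda\Big)\ge-\Big(\frac CL\eta+C_L\sigma\Big)\frac{\dot\lambda}\lambda .
\]
We integrate and sum over the pieces. As $\eta$ and $\sigma$ are positive powers of $\lambda$, the boundary terms are bounded by a geometric series, and
\[
\omega(s)\ge\omega(0)-\frac CL\eta(s)-C_L\sigma(s).
\]
Choose $L$ large, and then $\lambda_0$ small. With \eqref{upper}, we get $|\omega-\omega_*|\le\eta/2$. By continuity, \eqref{boot} holds on all of $[0,s_1]$.
\end{proof}

\section{Failure of stabilization}\label{s:pde}

We first construct solutions of \eqref{system} on intervals $[2\pi k_0,2\pi k_1]$, where $k_0$ is a large fixed integer, with bounds independent of $k_1$. Then we let $k_1\to\infty$.

\subsection{The linear system}
We expand radial functions in the Dirichlet eigenfunctions $\sin(n\rho)/\rho$, $n\ge1$. The Sobolev norms on $\Omega$ used below are the spectral ones. Let $u_n,v_n,g_n$ be the coefficients of $u$, $v$ and $g=-f(v)$. With $U_n=(cnu_n,u_n',nv_n,v_n')$ and $\mathbf e=(0,0,0,1)$, system \eqref{system} becomes
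\[
U_n'=B_nU_n+g_n\mathbf e,\qquad B_n=\begin{pmatrix}0&cn&0&0\\-cn&-a&0&-b\\0&0&0&n\\0&b&-n&0\end{pmatrix}.
\]
We set $|U|_\varsigma^2=\sum n^{-2\varsigma}|U_n|^2$. Then $\pi^2|U|_0^2$ is the quadratic part of $\cE$, and $|U|_1$ is equivalent to the norm of $\mathcal H^{-1}$.

\begin{lemma}\label{linear}
Let $c\ne1$. There is $\gamma>0$ such that $|e^{tB_n}|\le Ce^{-\gamma t/n^2}$ for all $t\ge0$ and all real $n\ge1$. For large $n$, the matrix $B_n$ has an eigenvalue and an eigenvector
\[
\tau_n=in-\frac{i\mu}{2n}+O(n^{-2}),\qquad\mathbf p_n=(0,0,1,i)+O(n^{-1}),
\]
the third component of $\mathbf p_n$ being exactly $1$. Moreover $\mathbf e=2\re(\varrho_n\mathbf p_n)+\mathbf e_n$, where $\varrho_n=\frac1{2i}+O(n^{-1})$ and $|e^{tB_n}\mathbf e_n|\le Cn^{-1}e^{-\gamma t}$ for $t\ge0$.
\end{lemma}

\begin{proof}
The characteristic equation is $(\tau^2+a\tau+c^2n^2)(\tau^2+n^2)+b^2\tau^2=0$. It has no root on the imaginary axis, and $B_n$ is dissipative. This settles the case of bounded $n$.

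The matrix $B_n/n$ is within $O(1/n)$ of a skew-symmetric matrix with simple eigenvalues $\pm i,\pm ic$. So its spectral projections converge at the rate $1/n$. Its characteristic equation shows that the eigenvalues of $B_n$ are
\[
in-\frac{i\mu}{2n}-\frac{ab^2}{2(c^2-1)^2n^2}+O(n^{-3}),\qquad icn-\frac a2+O(n^{-1}),
\]
and their conjugates. We take for $\mathbf e_n$ the spectral projection of $\mathbf e$ associated with the second pair.
\end{proof}

\subsection{High and low frequencies}
Let
\[
J_k=[2\pi k,2\pi(k+1)],\qquad\ell_k=k^{-\frac1{1+\kappa}},\qquad K_k=k^{0.51},\qquad\delta=\tfrac1{50}.
\]
Note that $K_k^{-2}\le\ell_k^{1+\delta}$ and $K_k\ell_k\le\ell_k^{2/5}$. Let $\Pi_k$ be the projection of $L^2(\T)$ on the frequencies $|n|>K_k$.

We look for $U=U^\sharp+U^\flat$. The first part is described by a real periodic profile $\phi(t,y)=\sum\phi_n(t)e^{iny}$, through $U_n^\sharp=2\re(2in\phi_ne^{int}\mathbf p_n)$. Its $v$-component is $v^\sharp(t,\rho)=(V\phi(t))(t,\rho)$. On $J_k$ we require
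\begin{align}
\frac{d\phi_n}{dt}&=(\tau_n-in)\phi_n+\frac{\varrho_n}{2in}e^{-int}g_n\quad(n>K_k),\qquad\phi_n=0\quad(0\le n\le K_k),\label{high}\\
\frac{dU_n^\flat}{dt}&=B_nU^\flat_n+g_n\big(1_{n\le K_k}\mathbf e+1_{n>K_k}\mathbf e_n\big),\qquad U^\flat(2\pi k_0)=0 .\label{low}
\end{align}
We solve \eqref{high} backwards from $2\pi k_1$, and \eqref{low} forwards. Since $K_k$ increases with $k$, the profile $\phi$ is continuous in time. If $g=-f(v^\sharp+v^\flat)$, then $U$ solves \eqref{system}.

For $0\le\varsigma\le\frac75$, let $r(\varsigma)=18/(3+2\varsigma)\in(3,6]$, and define
\[
[v]_k=\sup_{0\le\varsigma\le7/5}\ \ell_k^{-(1+\varsigma)/3}\|v\|_{L^3(J_k,L^{r(\varsigma)}(\Omega))}.
\]
Lemma \ref{strichartz} gives $[V\psi]_k\le C\|\psi\|_{\ell_k}$ for $\psi\in H^1(\T)$. By \eqref{hypf} and the embedding $L^{r(\varsigma)/3}\subset H^{-\varsigma}$,
\begin{equation}\label{nonlin}
\|f(v)-f(\tilde v)\|_{L^1(J_k,H^{-\varsigma})}\le C\ell_k^{1+\varsigma}\big([v]_k+[\tilde v]_k\big)^2[v-\tilde v]_k .
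\end{equation}

Below, constants may depend on a bound $M$, but not on $k$, $k_0$ or $k_1$. The integer $k_0$ is taken large in terms of $M$.

\begin{lemma}\label{lowlemma}
Assume that $\|g\|_{L^1(J_j,H^{-\varsigma})}\le M\ell_j^{1+\varsigma}$ for $k_0\le j<k_1$ and $0\le\varsigma\le\frac75$. Then the solution of \eqref{low} satisfies, for $k_0\le k<k_1$,
\[
\sup_{t\in J_k}|U^\flat(t)|_\varsigma\le Ck^{-0.66-0.49\varsigma}\quad(0\le\varsigma\le1),\qquad[v^\flat]_k\le\ell_k^\delta .
\]
\end{lemma}

\begin{proof}
We use the $H^{-7/5}$ bound for $n\le K_j$ and the $H^{-1}$ bound for $n>K_j$. Duhamel's formula and Lemma \ref{linear} give
\begin{equation}\label{duhamel}
|U^\flat(t)|_\varsigma\le C\sum_{j\le k}\Big(K_j^{7/5-\varsigma}\ell_j^{12/5}e^{-\gamma(k-j)/K_j^2}+\ell_j^2e^{-\gamma(k-j)}\Big).
\end{equation}
The second terms add up to $O(\ell_k^2)$. Among the first terms, those with $j\le k^{0.97}$ have $K_j^2\le k^{0.99}$, so their sum decays faster than any power of $k$. The others add up to at most
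\[
C\sum_{j\ge k^{0.97}}j^{-1.685-0.51\varsigma}\le Ck^{-0.66-0.49\varsigma}.
\]
Finally, for $0\le\varsigma\le\frac75$, Sobolev's embedding gives $\|v^\flat(t)\|_{L^{r(\varsigma)}}\le C|U^\flat(t)|_{\varsigma/3}$. Hence $[v^\flat]_k\le Ck^{-0.08}\le\ell_k^\delta$.
\end{proof}

\subsection{Evolution over one period}
We write $\phi^k=\phi(2\pi k)$. On $H^1(\T)$ we define $Y$ and $E$ as before, and
\[
\cF(\phi)=\int_{(0,2\pi)\times(0,\pi)}F(V\phi)\,d\nu,\qquad H_\T=\cF-Y,\qquad W(\phi)=\frac12\int_\T(1-\cos y)\,\phi'(y)^2dy .
\]

\begin{lemma}\label{period}
Let $k\ge k_0$ and $\ell=\ell_k$. Assume that $\phi^{k+1}=\Pi_k\phi^{k+1}$, that $\|\phi^{k+1}\|_\ell\le M$, and that $w$ is radial with $[w]_k\le\ell^\delta$. Then \eqref{high}, with $g=-f(v^\sharp+w)$, has a unique solution on $J_k$, which depends continuously on $(\phi^{k+1},w)$. It satisfies
\begin{gather}
\int_{J_k}\|\partial_t\phi\|_\ell\,dt\le\frac C{K_k},\qquad[v^\sharp]_k\le C,\label{per1}\\
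\|(\phi^k-\phi^{k+1})'-\pi\mu\nabla H_\T(\phi^{k+1})\|\le C\ell^{1+\delta}.\label{per2}
\end{gather}
Between $\phi^{k+1}$ and $\phi^k$, each of $E$, $W$ and $\ell^{-2}H_\T$ changes by at most $C\ell^{1+\delta}$.
\end{lemma}

\begin{proof}
By Minkowski's inequality, $[v^\sharp-V\phi^{k+1}]_k\le C\int_{J_k}\|\partial_t\phi\|_\ell\,dt$. In the norm $\|\cdot\|_\ell$, the right side of \eqref{high} is bounded by
\[
CK_k^{-1}\|\phi\|_\ell+C\big(\|g\|_{L^2}+\ell^{-1}\|g\|_{H^{-1}}\big).
\]
By \eqref{nonlin}, the Picard iteration is a contraction for the norm $\int_{J_k}\|\partial_t\phi\|_\ell\,dt$, with ratio $O(K_k^{-1}+\ell)$. This gives the solution, its continuous dependence and \eqref{per1}.

Let $f_n(t)$ be the coefficients of $f(V\phi^{k+1})$. The gradient $\nabla\cF(\phi^{k+1})$ has mean zero, and its Fourier coefficient of index $n\ge1$ is $-\frac{i}{4\pi\mu}\int_{J_k}e^{-int}f_n\,dt$. In particular, its $H^{-\varsigma}$ norm is $O(\ell^{1+\varsigma})$ for $\varsigma=0,1$.

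Integrate \eqref{high} over $J_k$. On the right side, replace $\phi$ by $\phi^{k+1}$, $g_n$ by $-f_n$, $\tau_n-in$ by $-i\mu/(2n)$ and $\varrho_n$ by $1/(2i)$. We obtain
\begin{equation}\label{step}
\phi^k-\phi^{k+1}=\pi\mu\,\partial_y^{-1}\Pi_k\nabla H_\T(\phi^{k+1})+\mathcal R,
\end{equation}
where $\|\mathcal R\|_\ell\le C(K_k^{-2}+\ell K_k^{-1}+\ell[w]_k)\le C\ell^{1+\delta}$. Since $\|(1-\Pi_k)\nabla H_\T(\phi^{k+1})\|\le CK_k\ell^2$, estimate \eqref{per2} follows.

The Hessians of $E$, $W$ and $\ell^{-2}H_\T$ are bounded for $\|\cdot\|_\ell$. So the second order terms in their increments are $O(K_k^{-2})$. For $H_\T$, the first order term is $\la\nabla H_\T,\mathcal R\ra=O(\ell^{3+\delta})$, because $\partial_y^{-1}\Pi_k$ is antisymmetric.

For $E$ and $W$, by \eqref{per2}, it suffices to show that $\la\chi\phi',\nabla H_\T(\phi)\ra=O(\ell^2)$ for $\phi=\phi^{k+1}$ and a fixed $\chi\in C^\infty(\T)$. The term coming from $Y$ is $\frac12\int\chi'\phi^2$, which has this size. The other term is the derivative of $\cF(\phi\circ\varphi^\tau)$ at $\tau=0$, where $\varphi^\tau$ is the flow of $\chi\partial_y$. In the variables $y_\pm=t\pm\rho$, the functional $\cF(\phi)$ is a constant times
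\[
\iint_{0<y_+-y_-<2\pi}F\Big(2\frac{\phi(y_+)-\phi(y_-)}{y_+-y_-}\Big)(y_+-y_-)^2\,dy_+dy_-,\qquad y_-\in\T .
\]
The change of variables $y_\pm\mapsto\varphi^\tau(y_\pm)$ preserves the domain. It multiplies $y_+-y_-$ and the area element by $1+O(\tau)$. The derivative is therefore bounded by $C\int(V\phi)^4d\nu\le C\ell^2$.
\end{proof}

The functional $W$ keeps the profile concentrated near $y=0$, which allows us to pass from the circle to the line. Fix $\zeta\in C_c^\infty(-2,2)$, with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. Let $\delta'=1/240$, so that $\delta'>3\kappa$.

\begin{lemma}\label{line}
Let $\ell$ be small, and let $\phi\in H^1(\T)$ satisfy $\|\phi\|_\ell\le M$ and $W(\phi)\le\ell^{1/60}$. Then $\Phi=\zeta\phi\in H^1(\R)$ satisfies $Y(\Phi)\le Y(\phi)$, $E(\Phi)\le E(\phi)+C\ell$, and
\[
|I(\Phi)+\varepsilon\cP(\Phi)-\cF(\phi)|\le C\ell^{2+\delta'},\qquad\|\nabla H(\Phi)-\zeta\nabla H_\T(\phi)\|\le C\ell^{1+\delta'} .
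\]
\end{lemma}

\begin{proof}
The first two bounds are immediate. Let $\cF_\R(\Phi)=\int F(V\Phi)d\nu$, the integral being over $\R\times(0,\infty)$. Use \eqref{fP} and Lemma \ref{strichartz} with $(q,r)=(\frac72,\frac72)$ and $(\frac52,5)$. They show that replacing $I+\varepsilon\cP$ by $\cF_\R$ changes the value by $O(\ell^{9/4})$ and the gradient by $O(\ell^{5/4})$.

Let $\Phi_0=\zeta(8y)\phi$, which we regard as a function on both $\R$ and $\T$. The differences $\phi-\Phi_0$ and $\Phi-\Phi_0$ are $O(\ell)$ in $L^2$, and their derivatives are $O(\ell^{1/120})$ in $L^2$. By Lemma \ref{strichartz} at the scale $\ell^{119/120}$, their waves are $O(\ell^{1/2+\delta'})$ in $L^4L^4$ and $O(\ell^{1/3+\delta'})$ in $L^3L^6$. So we may replace $\phi$ and $\Phi$ by $\Phi_0$ in $\cF$, in $\cF_\R$ and in their gradients.

For $\Phi_0$, Lemma \ref{strichartz} with $R=1/(4\ell)$ shows that the region $\rho\ge\frac14$ contributes $O(\ell^3)$ to both functionals and $O(\ell^2)$ to their gradients. The region $\rho\le\frac14$ contributes equally to both. Its contribution to the gradients is supported in $[-\frac34,\frac34]$, where $\zeta=1$.
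\end{proof}

\subsection{Construction of the solution}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\gamma_i=\pi\mu c_i$, with $c_1,c_2$ from Proposition \ref{reduced}. Let $\mathcal B$ be the closed convex set of radial $w\in L^3((2\pi k_0,2\pi k_1),L^6)$ such that $[w]_k\le\ell_k^\delta$ for $k_0\le k<k_1$. We use parameters
\[
(w,z)\in\mathcal B\times[\gamma_1/2,2\gamma_2].
\]
The first will be $v^\flat$, and the second fixes the final width of the pulse.

\smallskip\noindent\textbf{Step 1: final data.}
Let $\lambda=(zk_1)^{-1/(1+\kappa)}$, which is comparable to $\ell=\ell_{k_1}$. Put
\[
\Theta=S_\lambda R_{\omega_*}Q_*,\qquad\phi^{k_1}=\Pi_{k_1}(\zeta\Theta),
\]
where $\zeta\Theta$ is extended periodically. Recall that $E(\Theta)=E_c$ and $H(\Theta)=0$. Dilations commute with $R_\omega$, so Lemma \ref{near} gives $\|y\Theta'\|\le C\ell$. Also $\|(\phi^{k_1}-\zeta\Theta)'\|\le CK_{k_1}\ell\le C\ell^{2/5}$. Hence
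\[
Y(\phi^{k_1})\le Y(\Theta),\qquad W(\phi^{k_1})+|E(\phi^{k_1})-E_c|+\|(\zeta\phi^{k_1}-\Theta)'\|\le C\ell^{2/5}.
\]
We also have $\|\zeta\phi^{k_1}-\Theta\|\le C\ell$. By interpolation, and by Lemma \ref{strichartz} at the scale $\ell^{3/5}$,
\[
N(\zeta\phi^{k_1})=\lambda(1+O(\ell^{1/6})),\qquad(I+\varepsilon\cP)(\zeta\phi^{k_1})=Y(\Theta)+O(\ell^{2+1/6}).
\]
Lemma \ref{line} then gives $H_\T(\phi^{k_1})\ge-C\ell^{2+\delta'}$. These estimates and \eqref{near1} also show that $\zeta\phi^{k_1}$ satisfies the initial condition of Proposition \ref{reduced}.

\smallskip\noindent\textbf{Step 2: backward evolution.}
We solve \eqref{high} backwards, with $g=-f(v^\sharp+w)$, and set
\[
z_k=k^{-1}N(\zeta\phi^k)^{-1-\kappa}.
\]
We stop when $k=k_0$, or as soon as $z_k\notin[\gamma_1/8,8\gamma_2]$. We claim that, for a suitable $M$ and large $k_0$, every index $k<k_1$ that is reached satisfies
\begin{gather}
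\|\phi^k\|_{\ell_k}\le M,\qquad W(\phi^k)+|E(\phi^k)-E_c|\le\ell_k^{1/60},\qquad H_\T(\phi^k)\ge-C\ell_k^{2+\delta'},\label{ind1}\\
\gamma_1\le(k+1)z_{k+1}-kz_k\le\gamma_2 .\label{ind2}
\end{gather}

By Step 1, \eqref{ind1} holds for $k_1$. Assume that it holds for all indices larger than $k$. Lemma \ref{period} gives $\phi$ on $J_k$, with $\|\phi^k\|_{\ell_k}\le2M$. The last two bounds in \eqref{ind1} follow by summing the increments from $k_1$ to $k$, since $\sum_{j\ge k}\ell_j^{1+\delta}\le C\ell_k^{\delta-\kappa}$ and $\delta-\kappa>1/60$.

Let $\Phi(s)$ be the piecewise affine path equal to $\zeta\phi^j$ at $s=\pi\mu(k_1-j)$, for $k\le j\le k_1$. On the segment between $\zeta\phi^{j+1}$ and $\zeta\phi^j$, \eqref{per1} and \eqref{per2} give
\[
\|\Phi-\zeta\phi^{j+1}\|_{\ell_j}\le\frac C{K_j},\qquad\|\partial_y\partial_s\Phi-\zeta\nabla H_\T(\phi^{j+1})\|\le C\ell_j^{1+\delta}.
\]
By Lemma \ref{strichartz}, the quantities $E$, $\ell_j^{-1}N$, $\ell_j^{-2}H$ and $\ell_j^{-1}\nabla H\in L^2$ vary by $O(1/K_j)$ along this segment. As $z_{j+1}\in[\gamma_1/8,8\gamma_2]$, the ratio $N(\Phi)/\ell_j$ lies between two positive constants independent of $M$. By Lemma \ref{line}, and because $\delta'>3\kappa$, all the conditions \eqref{hyp} hold for large $k_0$, with a constant depending on $M$ in the bound for $Y$.

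Proposition \ref{reduced} now gives \eqref{ind2}. Together with Lemma \ref{line}, it also gives
\[
Y(\phi^k)=\cF(\phi^k)-H_\T(\phi^k)\le I(\zeta\phi^k)+C\ell_k^{2+\kappa}\le C_2\ell_k^2
\]
for large $k_0$, with $C_2$ independent of $M$. This proves the first bound in \eqref{ind1}, provided $M$ was chosen large enough at the start. The claim follows.

\smallskip\noindent\textbf{Step 3: fixed point.}
By \eqref{ind2},
\begin{equation}\label{exit}
z_{k+1}>\gamma_2\ \Longrightarrow\ z_k>z_{k+1},\qquad z_{k+1}<\gamma_1\ \Longrightarrow\ z_k<z_{k+1}.
\end{equation}
Let $\chi$ be a continuous nondecreasing function that vanishes exactly on $[\gamma_1,\gamma_2]$, equals $-1$ below $\gamma_1/4$ and equals $1$ above $4\gamma_2$. Put $\chi_k=\chi(z_k)$. If the evolution stops before $k_0$, extend this sequence by its last value, which is $\pm1$. By \eqref{exit} and Lemma \ref{period}, each $\chi_k$ is a continuous function of $(w,z)$.

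Let $U^\flat$ solve \eqref{low} with $g=-(1-|\chi_{k+1}|)f(v^\sharp+w)$ on $J_k$. The first factor vanishes wherever $v^\sharp$ has not been defined, and there we take $g=0$. By \eqref{nonlin}, \eqref{per1} and Lemma \ref{lowlemma}, $v^\flat\in\mathcal B$. Let $\tilde z$ be the point of $[\gamma_1/2,2\gamma_2]$ closest to $z-\chi_{k_0}$.

The map $(w,z)\mapsto(v^\flat,\tilde z)$ is continuous. Since $\mathbf e_n=O(1/n)$, the function $v^\flat$ is bounded in $L^\infty_tH^2_x\cap W^{1,1}_tH^1_x$, by a constant depending on $k_1$. So the range of the map is relatively compact, and Schauder's theorem gives a fixed point.

Suppose that $\chi_{k_0}>0$ at this point. Then $z=\gamma_1/2$, so $z_{k_1}<\gamma_1$ by Step 1, and \eqref{exit} gives $\chi_{k_0}<0$, a contradiction. The case $\chi_{k_0}<0$ is excluded in the same way. Hence $\chi_{k_0}=0$, and by \eqref{exit} all the $\chi_k$ vanish. Therefore $U=U^\sharp+U^\flat$ solves \eqref{system} on $[2\pi k_0,2\pi k_1]$.

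\smallskip\noindent\textbf{Step 4: passage to the limit.}
By the form of $\mathbf p_n$,
\begin{equation}\label{sharp}
\pi^2|U^\sharp(2\pi k)|_0^2=8\pi E(\phi^k)\big(1+O(K_k^{-1})\big).
\end{equation}
By \eqref{per1}, \eqref{ind1} and Lemma \ref{lowlemma}, we have $|U(t)|_0\le C$ and $|U(t)|_1\le C\ell_k$ on $J_k$, uniformly in $k_1$. Along a sequence $k_1\to\infty$, Ascoli's theorem shows that $U$ converges in $\mathcal H^{-1}$ locally uniformly in time, and weakly in $\mathcal H$ at each time. We may also assume that each $\phi^k$ converges weakly in $H^1(\T)$. Then $v$ converges in $L^3(\Omega)$ locally uniformly in time, and $f(v)$ stays bounded in $L^\infty L^2$. So the limit satisfies Duhamel's formula, and is a solution in $C([2\pi k_0,\infty),\mathcal H)$.

We keep the same notation for the limits. They satisfy $|U(t)|_1\le C\ell_k$ on $J_k$, identity \eqref{sharp}, the bound $|U^\flat(2\pi k)|_0\le Ck^{-0.66}$, and $E(\phi^k)\le E_c+\ell_k^{1/60}$.

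It remains to check that the energy of the pulse is not lost in the weak limit. Before the limit, \eqref{concl} and $N^2\le YE$ give
\[
I(\zeta\phi^k)\ge(1-C\ell_k^\kappa)Y(\zeta\phi^k),\qquad Y(\zeta\phi^k)\ge\ell_k^2/C .
\]
The functions $\zeta\phi^k$ converge in $L^2$ and are bounded in $H^1$. By \eqref{GN} applied to differences, both inequalities pass to the limit. Since $I\le YE/E_c$, the limit satisfies $E(\zeta\phi^k)\ge E_c(1-C\ell_k^\kappa)$. As $E(\zeta\phi^k)\le E(\phi^k)+C\ell_k$, we conclude that $E(\phi^k)\to E_c$.

Finally, $\int_\Omega F(v)\le C\|v\|_{L^2}\|v\|_{L^6}^3\to0$. The nonincreasing function $\cE$ therefore tends to $8\pi E_c=16\pi^2\mu/C_*$. A translation in time gives \eqref{conclusion}.
\end{proof}

\begin{remark}
The cascade is not caused by the damping: Theorem \ref{main} also holds for $a=0$. In that case $e^{tB_n}$ is orthogonal, and we solve \eqref{low} backwards from $U^\flat(2\pi k_1)=0$. The right side of \eqref{duhamel} becomes $C\sum_{j\ge k}(K_j^{7/5-\varsigma}\ell_j^{12/5}+K_j^{-\varsigma}\ell_j^2)$. This obeys the bound of Lemma \ref{lowlemma}, and the rest of the proof is unchanged.
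\end{remark}

\subsection{Speed of the cascade}

\begin{proof}[Proof of Proposition \ref{speed}]
Every radial free wave of finite energy in $\Omega$ with Dirichlet condition has the form $V\phi$, with $\phi\in H^1(\T)$. The quantity $|V\phi(t,\rho)|$ is at most twice the Hardy--Littlewood maximal function of $\phi'$ at $t$. As in \cite{KM}, this gives $\|V\phi\|_{L^2(J_k,L^\infty)}\le C\|\phi'\|$.

Since $b\,\partial_tu-f(v)$ is bounded in $L^2(\Omega)$, Duhamel's formula yields $\|v\|_{L^2(J_k,L^\infty)}\le C$ for all $k\geq0$. By \eqref{hypf}, $\|f(v)\|_{L^1(J_k,H_0^1)}\le C$.

Let $\Lambda>0$. As $|e^{tB_n}|\le1$ for $t\ge0$, the part of $U(t)$ with frequencies $n>\Lambda t$ has norm $|\cdot|_0$ at most $C/\Lambda+o(1)$ as $t\to\infty$. If $\lim\cE>0$, then $|U(t)|_0\ge m_0$ for some $m_0>0$. For large $\Lambda$ and $t$, the frequencies $n\le\Lambda t$ thus carry a norm at least $m_0/2$. Hence $|U(t)|_1\ge m_0/(2\Lambda t)$.
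\end{proof}

\end{document}
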